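# A Step-Size Barrier for Accurate Linear-Regression Gradients in Single-Point Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The L-ReSZO method of Chen and Ren makes one function query per iteration and estimates the gradient by regression on its last $m=O(d)$ queries. Its known rates are those of two-point methods up to an assumed error constant $C_d$, which was argued to be $O(d)$ and measured to be about $\sqrt d$. We prove lower bounds on this constant for every $L$-smooth strongly convex function of bounded condition number. Let the step size satisfy $K/m^2\le\eta L\le c/m$ for suitable constants $K$ and $c$. With high probability, a run that converges at the speed of gradient descent with step $\eta$ has relative mean-square gradient error $\Omega(m^2\eta L)$ and needs $C_d=\Omega((\eta L)^{-1/2})$. Accurate gradients are therefore impossible throughout this range. The existing guarantees thus carry a dimension factor of at least order $d^2$, against $d$ for two-point methods, even if $C_d$ is tuned to the instance and the step size. If $C_d$ must be independent of the step size, it is $\Omega(d^{3/2})$. That order is attained, with high probability over polynomial horizons, for small steps, a window that is a large multiple of $d$, and a suitably scaled warm-up. The lower bounds concern gradient accuracy and the guarantees based on it. They do not exclude fast convergence with inaccurate gradients.

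## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is smooth and can be accessed only through exact function values.

Zeroth-order (ZO) methods for (1) are commonly classified by the number of queries per iteration. Two-point methods lose a factor of order $d$ relative to gradient descent [2]. The classical single-point method [3] is much slower. Chen and Ren [1] proposed to narrow this gap by fitting a surrogate to recent queries. For their linear method, L-ReSZO, they prove iteration bounds $O(C_d\,d\,\kappa\log(1/\varepsilon))$ for strongly convex functions of condition number $\kappa$, and $O(C_d\,d/\varepsilon)$ for nonconvex functions. The factor $C_d$ comes from an unproved assumption on the regression error.

**Motivation.** The value of these bounds depends on the size of $C_d$. Chen and Ren give a heuristic argument for $C_d=O(d)$ and measurements suggesting $C_d=O(\sqrt d)$. The difficulty is feedback: the regression chooses the steps, and those steps become the design of later regressions. The step size also depends on $C_d$, while the observed $C_d$ may depend on the step size. This leads to the question

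*"How fast can a method move while regression on its own trajectory still gives an accurate gradient?"*

**Contribution.** We analyze the unmodified method with this feedback included. The lower bounds hold with high probability for $m=O(d)$ and every smooth strongly convex $f$ with $\kappa=O(1)$.

1) (*Speed Forces Error*). Let $K/m^2\le\eta L\le c/m$. A run that converges at the speed of gradient descent has relative mean-square gradient error $\Omega(m^2\eta L)$ and needs $C_d=\Omega((\eta L)^{-1/2})$ (Theorem 1). This holds after any warm-up and at any later starting time. For $m\asymp d$ and $\eta L\asymp1/d$ in this range, the error is at least of the same order as that of a single two-point estimate.

2) (*Step-Size Barrier*). In the same range, the relative gradient error cannot stay below $1/2$ (Theorem 2). Hence the argument of [1], with its small step-size constant, requires $C_d=\Omega(d)$ even when $C_d$ is tuned to $f$ and $\eta$ (Corollary 1).

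3) (*The Step-Size-Independent Constant*). A constant depending only on $d$ and $m>d$, as stated in [1], must be $\Omega(d^{3/2})$ (Theorem 3). For small steps, a window that is a large multiple of $d$, and a suitably scaled warm-up, this order is attained with high probability over polynomial horizons. This gives convergence without the regression assumption (Theorem 4).

**Table 1.** Size of $C_d$ for $d<m=O(d)$. Two-point ZO has dimension factor $d$.

| Meaning of $C_d$ | This work | Factor $dC_d$ in the bounds of [1] |
|---|---|---|
| Independent of $\eta$ | $\Omega(d^{3/2})$, sharp in the setting of Theorem 4 | $\Omega(d^{5/2})$ |
| Tuned to $f$ and the prescribed $\eta$ | $\Omega(d)$ | $\Omega(d^2)$ |
| Observed at $\eta L=c/m$ | $\Omega(\sqrt d)$ under Condition 1 | The bounds do not apply |

**Related Work.** The closest work is [1]. We know of no earlier lower bound on its constant. Past queries are also reused by residual feedback [4], filtering [5] and ReLIZO [6]. Upper bounds on interpolation error for well-chosen sample sets appear in [7], and Chaudhry and Scheinberg [8] obtain a constant of order $\sqrt d$ for nearly optimally poised sets. Scheinberg and Toint [9] show that geometry-improving steps cannot be removed entirely from model-based trust-region methods. Our obstruction persists under fresh random perturbations and occurs on every well-conditioned function. Recent exact-value lower bounds [10] give order $d\sqrt\kappa$ for deterministic algorithms in a range of parameters. Such oracle bounds cannot detect a $d^2$ barrier, since two-point methods avoid it. Our use of a frequency-domain inequality is in the spirit of integral quadratic constraints [11]. Theorem 4 uses Oliveira's method for smallest singular values [12].

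## 2 Preliminaries

Let $u_0,u_1,\dots$ be independent and uniform on the unit sphere. As its radius tends to zero, the two-point estimator becomes $d\langle\nabla f(x_t),u_t\rangle u_t$. Its mean-square error is $(d-1)\|\nabla f(x_t)\|^2$.

L-ReSZO queries $f$ at $\hat x_t=x_t+\delta_tu_t$. During the warm-up $t<m$, we allow $x_{t+1}$ and $\delta_t\ge0$ to be chosen arbitrarily, provided each pair $(x_t,\delta_t)$ is fixed before $u_t$ is drawn. Put $s_{t,i}=\hat x_{t-i}-\hat x_t$. For $t\ge m$,
$$\begin{gathered}\delta_t=\|x_t-x_{t-1}\|,\qquad x_{t+1}=x_t-\eta g_t,\\ g_t\in\arg\min_g\sum_{i=0}^{m-1}\big(\langle g,s_{t,i}\rangle-f(\hat x_{t-i})+f(\hat x_t)\big)^2.\end{gathered}\tag{2}$$

Let $\Gamma_t\in[0,\infty]$ be the least constant such that
$$\|g_t-\nabla f(\hat x_t)\|\le\Gamma_t\,\frac L2\max_{i<m}\|s_{t,i}\|.$$
Assumption 2 of [1] states that $\Gamma_t\le C_d$ for all $t\ge m$. The theorems of [1] take $C_d\ge1$ and
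$$\eta=\frac{C}{mC_dL},\tag{3}$$
where $C$ is a sufficiently small absolute constant. They rest on a bound for $\xi_t=g_t-\nabla f(x_t)$ that implies
$$\|\xi_t\|\le\tfrac12\|\nabla f(x_t)\|.\tag{4}$$
If $f$ is $L$-smooth and $\eta L\le1/12$, then (4) gives
$$f(x_{t+1})-f(x_t)\le\big(-\tfrac\eta2+\tfrac98\eta^2L\big)\|\nabla f(x_t)\|^2\le-\tfrac\eta4\|\nabla f(x_t)\|^2.\tag{5}$$

We write $\Delta_t=f(x_t)-f^*$, $F_t=f(\hat x_t)-f^*$, $\alpha=m\eta L$ and $\sigma_i=i/m$. The symbol $\operatorname{Av}$ denotes the average over $i=0,\dots,m-1$.

## 3 Geometry of Regression-Based Updates

Define the residuals $\rho_{t,i}=\langle g_t,s_{t,i}\rangle-(F_{t-i}-F_t)$. The normal equations, and comparison with the candidate $g=\nabla f(\hat x_t)$, give
$$\operatorname{Av}\rho_{t,i}s_{t,i}=0,\qquad \operatorname{Av}\rho_{t,i}^2\le\tfrac{L^2}4\operatorname{Av}\|s_{t,i}\|^4.\tag{6}$$
Since $\delta_{t+1}=\eta\|g_t\|$, expanding a square gives, for $0\le i<m$,
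$$\|x_{t+1}-x_{t-i}\|^2-\|x_t-x_{t-i}\|^2=2\eta(F_{t-i}-F_t+\rho_{t,i})+e_{t,i}.\tag{7}$$
Here $e_{t,i}=\delta_{t+1}^2-2\eta\langle g_t,\delta_{t-i}u_{t-i}-\delta_tu_t\rangle$, so
$$|e_{t,i}|\le3\delta_{t+1}^2+\delta_t^2+\delta_{t-i}^2.$$

**Remark 1** (*Slowing Down Requires Noise*). Suppose for illustration that $\rho$ and $e$ vanished. For $k\le m/2$, summing (7) would give
$$\|x_{t+2k}-2x_{t+k}+x_t\|^2=2\eta\Big(2kF_{t+k}-\sum_{j=t}^{t+2k-1}F_j\Big).$$
The left side is nonnegative, so the objective would be concave in time, in an averaged sense. A nonnegative concave function cannot decay exponentially. The difference has to come from $e$, that is, from squared step lengths.

In a true regression the residuals can be as large as the effect just described. The proof controls two combinations of them, $\operatorname{Av}\rho_{t,i}$ and $\operatorname{Av}\sigma_i\rho_{t,i}$, and therefore sums (7) with weights that are affine in $i$. For the weight $1-\frac32\sigma_i$, the resulting quadratic form is still nonnegative. This follows from the classical Cusa–Huygens inequality $3\sin\omega/\omega\le2+\cos\omega$.

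## 4 Theoretical Lower-Bound Analysis

**Assumption 1.** For a fixed $A\ge1$, the function $f$ is $L$-smooth and $\mu$-strongly convex with $\kappa=L/\mu\le A$, and $2\le m\le Ad$.

In each statement, $c,K,K_0$ are suitable positive constants depending only on $A$. Fix a deterministic time $t_0\ge m$. We consider
$$\frac K{m^2}\le\eta L\le\frac cm,\qquad T=\Big\lceil\frac{K_0}{\eta L}\Big\rceil,\qquad I=\{t_0,\dots,t_0+T\}.\tag{8}$$

The next condition says that the gap decays on the same time scale as under gradient descent. It permits nonmonotone runs and large gradient errors.

**Condition 1** (*Nominal Speed*). We have $\Delta_{t_0}>0$ and, for all $t\in I$,
$$A^{-1}e^{-A\eta L(t-t_0)}\le\Delta_t/\Delta_{t_0}\le Ae^{-\eta L(t-t_0)/A}.$$

Our key lemma bounds the quadratic variation of such a run from below.

**Lemma 1.** Suppose Assumption 1 and (8) hold. Outside an event of probability at most $e^{-cd}$, Condition 1 implies
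$$\sum_{t_0+1/(\eta L)<t\le t_0+T}\|x_t-x_{t-1}\|^2\ge c\,m^2\eta^2L\,\Delta_{t_0}.$$

For gradient descent the same sum is $O(\eta\Delta_{t_0})$. The excess factor $m^2\eta L$ yields the main theorem.

**Theorem 1.** Suppose Assumption 1 and (8) hold. Outside an event of probability at most $e^{-cd}$, Condition 1 implies both
$$\sum_{t\in I}\|\xi_t\|^2\ge c\,m^2\eta L\sum_{t\in I}\|\nabla f(x_t)\|^2
\qquad\text{and}\qquad
\max_{t\in I}\Gamma_t\ge\frac c{\sqrt{\eta L}}.$$

A run with accurate gradients automatically has nominal speed. The next result therefore needs no hypothesis on the run.

**Theorem 2.** Suppose Assumption 1 and (8) hold. With probability at least $1-e^{-cd}$, either $x_{t_0}$ is the minimizer or (4) fails at some $t\in I$.

To apply this to [1], we need its warm-up requirement.

**Condition 2** (*Short Warm-Up*). We have $\nabla f(x_0)\ne0$ and, for $t<m$,
$$\|x_{t+1}-x_t\|\le2\eta\|\nabla f(x_t)\|,\qquad\delta_t\le3\eta\|\nabla f(x_0)\|.$$

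The step bound is Condition 1 of [1]. For small $\alpha$, the radius bound covers the adaptive warm-up radii used in the proofs of [1].

**Corollary 1.** Suppose Assumption 1 holds. Let $C_d\ge1$ be any number, and let $\eta$ be given by (3) with $0<C\le c$. Suppose that, with probability greater than $e^{-cd}$, Condition 2 holds and $\Gamma_t\le C_d$ for $m\le t\le m+T$. Then
$$\eta<\frac K{m^2L},\qquad\text{that is,}\qquad C_d>\frac CK\,m.$$

The function $\frac L2\|x\|^2$ belongs to both classes considered in [1], for every $\mu\le L$. So for $d<m=O(d)$, no estimate of $C_d$ valid on those classes can reduce the bounds of [1] below order $d^2\kappa\log(1/\varepsilon)$ and $d^2/\varepsilon$.

A constant that must serve all small step sizes is larger still.

**Theorem 3.** Suppose Assumption 1 holds, $m>d$ and $\eta L\le m^{-4}$. Outside an event of probability at most $K/d$, Condition 2 implies
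$$\max_{m\le t\le2m}\Gamma_t\ge c\,d^{3/2}.$$

Thus the heuristic estimate $C_d=O(d)$ does not hold uniformly in $\eta$. One step in its derivation [1, Appendix B.1] is the rule $(PD)^\dagger=D^\dagger P^{-1}$ for an invertible $P$. This rule generally fails when $D$ has more rows than columns.

**Theorem 4.** There are absolute constants $c,K>0$ with the following property. Let $f$ be $L$-smooth, $m\ge Kd$, $\eta L\le c/(m^2\sqrt d)$ and $n\ge1$. Outside an event of probability at most $ne^{-d}$, if Condition 2 holds and $\delta_t\ge\eta\|\nabla f(x_0)\|$ for $t<m$, then
$$\Gamma_t\le Km\sqrt d$$
and (4) and (5) hold for $m\le t<m+n$.

For $m=\lceil Kd\rceil$, this matches Theorem 3. At the largest permitted step, (5) gives the iteration bounds $O(d^{5/2}\kappa\log(1/\varepsilon))$ and $O(d^{5/2}L\Delta_m/\varepsilon)$, with the stated probability. The first is for a relative gap $\varepsilon$ under strong convexity. The second is for an average squared gradient norm $\varepsilon$.

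All proofs are in the appendices.

## 5 Comparison with Reported Experiments

We ran no new experiments. In the ridge regression test of [1], $d=500$, $m=510$ and $\eta=1.5\times10^{-6}$. The Gaussian design has $L\approx(\sqrt{1500}+\sqrt{500})^2$, so $m\eta L\approx3$. The tuned step is therefore of order $1/(dL)$.

At that scale, $(\eta L)^{-1/2}$ has order $\sqrt d$, which is the growth reported in [1, Appendix C]. This comparison is qualitative: our theorem needs $m\eta L$ below a small constant, and that appendix does not list its step sizes.

Theorem 1 also shows why such a measurement cannot be substituted into (3). Taking $C_d\asymp\sqrt d$ gives $\eta L\asymp d^{-3/2}$, and at this smaller step a run of nominal speed needs $C_d=\Omega(d^{3/4})$. The two requirements become compatible only when $C_d=\Omega(d)$.

## 6 Conclusion

On well-conditioned functions and in the step-size range (8), L-ReSZO can converge at nominal speed only with large gradient errors. A proof of two-point rates in this range must therefore handle a relative mean-square error of order at least $d$.

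We do not determine whether L-ReSZO attains those rates, and we do not treat the quadratic variant of [1]. For windows that are a large multiple of $d$, we also leave open whether (4) can be maintained when $\eta L$ lies between the orders $d^{-5/2}$ and $d^{-2}$.

## Appendix A. Proofs for the Step-Size Barrier

### A.1 Notation and helper results

Constants in $\lesssim$ and $O(\cdot)$ depend only on $A$. We first fix $K_0=K_0(A)$ as in Section A.2. We then take $c$ small and $K$ large in (8). Thus $\alpha$ is as small as needed, while $m\alpha$, $m$ and $d$ are as large as needed.

Consider a run satisfying Condition 1. Shift time so that $t_0=0$. Rescale $x$ and $f$ so that $L=\Delta_0=1$, which preserves (2), $\alpha$ and $\Gamma_t$. Then
$$\eta=\alpha/m\le\alpha^2,\qquad N:=1/\eta=m/\alpha.$$
By strong convexity, $x_j$ and $\hat x_j$ lie in a ball of radius $O(1)$ about the minimizer for $1\le j\le T$. On this ball, $f-f^*$ and $\|\nabla f\|$ are $O(1)$.

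Let $H_t$ be the diameter of $\{x_j,\hat x_j:t-m\le j\le t\}$. Define
$$Y_t=H_t^2+\tfrac14H_{t-m}^2,\qquad \tilde H_t=H_t+H_{t-m}+H_{t-2m},\qquad \nu_t=m\delta_{t+1}^2+\sum_{j=t-2m}^t\delta_j^2,$$
$$Q=\sum_{N<t\le T}\delta_t^2,\qquad J=\mathbb Z\cap[2N,(K_0-\tfrac12)N].$$
The points with indices in $[t-3m,t]$ have diameter at most $\tilde H_t$. Also,
$$\sum_{3N/2\le t<T}\nu_t\lesssim mQ.\tag{9}$$
In this notation, Lemma 1 asserts that $Q\gtrsim\alpha^2$.

We start with the positivity mentioned in Remark 1.

**Lemma 2.** Let $(X_t)_{t\in\mathbb Z}$ be a sequence in $\mathbb R^d$ with finitely many nonzero increments. Put $Z_{t,i}=X_{t-i}-X_t$. Then
$$\mathcal P:=\sum_t\Big(3\operatorname{Av}\|Z_{t,i}\|^2-\big(1-\tfrac3{2m}\big)\|Z_{t,m}\|^2\Big)\gtrsim\sum_t\operatorname{Av}\|Z_{t,i}-\sigma_iZ_{t,m}\|^2.$$

*Proof.* By Parseval's identity, it suffices to compare Fourier multipliers at $\theta\in(0,\pi]$. Put $\omega=m\theta$ and $\lambda=(\theta/2)\cot(\theta/2)\in[0,1]$. The identity
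$$\frac1m\Big(\frac12+\sum_{i=1}^{m-1}\cos i\theta+\frac12\cos m\theta\Big)=\lambda\frac{\sin\omega}\omega$$
shows that the left multiplier is $2(2+\cos\omega-3\lambda\sin\omega/\omega)$.

For $\omega\ge\pi$, this is at least $2(1-3/\pi)$. For $\omega\le\pi$, it is at least twice
$$2+\cos\omega-\frac{3\sin\omega}\omega=\sum_{k\ge2}(-1)^k\frac{(2k-2)\omega^{2k}}{(2k+1)!}\ge\frac{\omega^4}{60}-\frac{\omega^6}{1260}\ge\frac{\omega^4}{120}.$$
The right multiplier is $\operatorname{Av}|e^{-\mathrm i\sigma_i\omega}-(1-\sigma_i)-\sigma_ie^{-\mathrm i\omega}|^2$. By the error bound for linear interpolation, it is at most $\min(4,\omega^4/64)$. ∎

Next we bound the diameter of a window without assuming that its steps are small. Put
$$W_k=\frac1m\sum_{j=k-m}^{k-1}\|x_k-x_j\|^2,\qquad R_k=\frac1m\sum_{j=k-m}^{k-1}|F_j-F_{k-1}|.$$

**Lemma 3.** For $2m<k\le T$ and $4m\le t<T$,
$$W_k\lesssim\alpha R_k+\alpha Y_k+\sum_{j=k-m}^k\delta_j^2,\tag{10}$$
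$$H_t^2\lesssim\alpha\tilde H_t+\alpha\tilde H_t^2+\nu_t.\tag{11}$$
Moreover,
$$\sum_{t\in J}Y_t\lesssim m\alpha+mQ.\tag{12}$$

*Proof.* For $k-m\le j<k$, telescoping (7) gives
$$\|x_k-x_j\|^2=\sum_{\tau=j}^{k-1}\big[2\eta(F_j-F_\tau+\rho_{\tau,\tau-j})+e_{\tau,\tau-j}\big].$$
Average over $j$. Comparing both function values with $F_{k-1}$ bounds their contribution by $4\alpha R_k$. By (6), $\operatorname{Av}|\rho_{\tau,i}|\le H_\tau^2/2\lesssim Y_k$, so the residuals contribute $O(\alpha Y_k)$. The terms $e$ contribute at most $5\sum_{j=k-m}^k\delta_j^2$. This proves (10).

If $|k-k'|\le m/2$, the sums defining $W_k$ and $W_{k'}$ share at least $m/2$ indices. Averaging the triangle inequality over them gives $\|x_k-x_{k'}\|^2\le4W_k+4W_{k'}$. Any two indices in $[t-m,t]$ are joined by at most three such moves. Hence
$$H_t^2\lesssim\max_{t-m\le k\le t}W_k+\nu_t.$$
For these $k$, we have $R_k\lesssim\tilde H_t$ and $Y_k\lesssim\tilde H_t^2$. So (10) gives (11).

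For small $\alpha$, Young's inequality turns (11) into
$$H_t^2\le\tfrac18(H_{t-m}^2+H_{t-2m}^2)+O(\alpha^2+\nu_t).$$
Therefore $Y_t\le\frac12Y_{t-m}+O(\alpha^2+\nu_t)$. Iterate this $\ell=\lfloor1/(2\alpha)\rfloor$ times. Since $\ell m\le N/2$, $Y\lesssim1$ and $2^{-\ell}\lesssim\alpha^2$, we obtain
$$Y_t\lesssim\alpha^2+\sum_{l<\ell}2^{-l}\nu_{t-lm}\qquad(N-1\le t<T).\tag{13}$$
Summing over $J$ and using (9) proves (12). ∎

The following lemma is the only use of randomness in this appendix.

**Lemma 4.** Outside an event of probability at most $e^{-cd}$, every run satisfying Condition 1 obeys, for all $t\in J$,
$$\alpha|\operatorname{Av}\rho_{t,i}|\lesssim\alpha^{3/2}Y_t+\nu_t.$$

*Proof.* Let $j$ range over the old indices $t-m+1,\dots,t-1$, and let $\bar x$ be the mean of the corresponding $\hat x_j$. Set
$$M=\sum_j(\hat x_j-\bar x)(\hat x_j-\bar x)^\top,\qquad v=\sum_jF_j(\hat x_j-\bar x),\qquad r=\sum_i\rho_{t,i}.$$
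The normal equations become
$$Mg_t-v=r\,(x_t-\bar x+\delta_tu_t).\tag{14}$$

Let $k=\lfloor d/4\rfloor$. Divide the old indices into at most $k$ consecutive blocks of length $O(1)$. In the matrix with rows $\hat x_j-\bar x$, replace each row by the first row of its block. The result has rank at most $k$. Its squared Frobenius distance from the original is $O(\nu_t)$, because $\|\hat x_j-\hat x_{j-1}\|\le2\delta_j+\delta_{j-1}$. By the Eckart–Young theorem, the eigenvalues of $M$ after the largest $k$ sum to $O(\nu_t)$. Each eigenvalue after the largest $2k$ is therefore $O(\nu_t/m)$.

Let $P$ be the orthogonal projection onto the complement of the span of $v$, $x_t-\bar x$ and the top $2k$ eigenvectors of $M$. Then $\|PM\|\lesssim\nu_t/m$. On every run, $P$ has rank at least $d/3$ and is determined before $u_t$ is drawn. Concentration on the sphere [13, Lemma 5.3.2] gives $\|Pu_t\|\ge1/2$ except with probability $2e^{-c'd}$, for an absolute $c'>0$. Since $|J|\lesssim m^2\lesssim d^2$, a union bound covers all $t\in J$.

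Applying $P$ to (14) now gives $\delta_t|r|\lesssim\nu_t\|g_t\|/m$. Equivalently,
$$\delta_t\,\alpha|\operatorname{Av}\rho_{t,i}|\lesssim\nu_t\,\delta_{t+1}/m.$$
This proves the claim when $\delta_t>\delta_{t+1}/m$.

Suppose instead that $\delta_t\le\delta_{t+1}/m$. The regression at time $t-1$ has slope of norm $\delta_t/\eta$. By (6), $R_t\le H_t^2/2+\delta_tH_t/\eta$. Hence
$$\alpha R_t\le\alpha H_t^2+\delta_{t+1}H_t\le(\alpha+1/m)H_t^2+m\delta_{t+1}^2\lesssim\alpha Y_t+\nu_t.$$
By (10), $\operatorname{Av}\|s_{t,i}\|^2\lesssim W_t+\nu_t\lesssim\alpha Y_t+\nu_t$. Using (6) again,
$$\alpha|\operatorname{Av}\rho_{t,i}|\lesssim\alpha H_t\sqrt{\alpha Y_t+\nu_t}\lesssim\alpha^{3/2}Y_t+\nu_t.\qquad∎$$

The second combination of residuals is controlled by the deviation of the window from its chord. For $0\le i\le m$, define
$$a_{t,i}=x_{t-i}-x_t,\qquad b_t=a_{t,m},\qquad y_{t,i}=a_{t,i}-\sigma_ib_t,\qquad B_t^2=\operatorname{Av}\|y_{t,i}\|^2.$$

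**Lemma 5.** For $t\in J$, we have $|\operatorname{Av}\sigma_i\rho_{t,i}|\lesssim H_t(B_t+\sqrt{\nu_t})$.

*Proof.* Put $z=|\operatorname{Av}\sigma_i\rho_{t,i}|$, $r^2=\operatorname{Av}\rho_{t,i}^2$ and $\beta^2=\operatorname{Av}\|s_{t,i}-\sigma_ib_t\|^2$. Then $\beta\lesssim B_t+\sqrt{\nu_t}$.

The normal equations and Cauchy–Schwarz give $\|b_t\|z\le r\beta$. Also $z\le r$. The second part of (6) gives $r\le\frac12H_t(\|b_t\|+\beta)$. Thus
$$(\|b_t\|+\beta)z\le2r\beta\le H_t(\|b_t\|+\beta)\beta.$$
If $\|b_t\|+\beta=0$, then $r=z=0$. Otherwise divide by it. ∎

### A.2 Proof of Lemma 1

We may assume $Q\le\alpha^2$, since otherwise there is nothing to prove.

**Step 1: a cutoff that detects deceleration.** Fix a smooth convex $\chi_0\ge0$ that vanishes on $(-\infty,3]$ and equals $\tau-4$ for $\tau\ge5$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $K_0\ge8$, put
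$$\chi(\tau)=\chi_0(\tau)\zeta(\tau-K_0),\qquad\psi=\chi^2.$$
A subscript $t$ on $\chi$, $\psi$ or their derivatives means evaluation at $\eta t$.

We have $\psi''=2$ on $[5,6]$. Moreover, $\psi''$ can be negative only on $[K_0-2,K_0-1]$, where its size is at most an absolute constant times $K_0^2$. By Condition 1, the gap is at least $A^{-1}e^{-6A}$ on the first interval and at most $Ae^{-(K_0-2)/A}$ on the second. We can therefore fix $K_0=K_0(A)$ so that $\eta\sum_t\psi_t''\Delta_t\gtrsim1$.

Next, $|F_t-\Delta_t|\lesssim\delta_t$ and $\eta\sum_{t\in J}\delta_t\lesssim\sqrt{\eta Q}\le\alpha^2$. Hence, for some $c_0=c_0(A)>0$,
$$\eta\sum_t\psi''_tF_t\ge c_0.\tag{15}$$

Define
$$w_{t,i}=\psi_t\big(1-\tfrac32\sigma_i\big)+\tfrac\alpha{48}\psi_t',$$
$$S=\sum_t\sum_{i=0}^{m-1}w_{t,i}\big(\|x_{t+1}-x_{t-i}\|^2-\|x_t-x_{t-i}\|^2\big).$$
All sums over $t$ below can be restricted to $J$. We use $\psi_t+|\psi_t'|\lesssim\chi_t$ throughout, and collect errors in
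$$\mathcal E=\sum_{t\in J}\big(\alpha\chi_tH_tB_t+(\alpha^2+1/m)H_t^2\big).$$

**Step 2: an upper bound on $S$.** By (7), (9) and a shift of indices,
$$S=2\alpha\sum_tF_t\operatorname{Av}(w_{t+i,i}-w_{t,i})+2\alpha\sum_t\operatorname{Av}w_{t,i}\rho_{t,i}+O(mQ).$$
Since $\operatorname{Av}\sigma_i^k=1/(k+1)+O(1/m)$, Taylor's formula gives
$$\begin{aligned}\operatorname{Av}(w_{t+i,i}-w_{t,i})&=\alpha\psi_t'\operatorname{Av}\big(\sigma_i-\tfrac32\sigma_i^2\big)+\alpha^2\psi_t''\operatorname{Av}\big(\tfrac12\sigma_i^2-\tfrac34\sigma_i^3+\tfrac1{48}\sigma_i\big)+O(\alpha^3)\\&=-\tfrac{\alpha^2}{96}\psi_t''+O(\alpha/m+\alpha^3).\end{aligned}$$
Apply (15) and $|J|\lesssim m/\alpha$ to the first sum. Apply Lemmas 4 and 5 to the second, using $\alpha H_t\sqrt{\nu_t}\le\alpha^2H_t^2+\nu_t$. The result is
$$S\le-\frac{c_0}{48}m\alpha^2+O\Big(\alpha+m\alpha^3+mQ+\alpha^{3/2}\sum_{t\in J}Y_t+\mathcal E\Big).\tag{16}$$

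**Step 3: rewriting $S$.** Since $a_{t,0}=0$, shifting indices in the definition of $S$ gives
$$S=\sum_t\Big[\sum_{i=1}^{m-1}(w_{t-1,i-1}-w_{t,i})\|a_{t,i}\|^2+w_{t-1,m-1}\|b_t\|^2\Big].$$
The coefficients satisfy
$$m(w_{t-1,i-1}-w_{t,i})=\tfrac32\psi_t-\alpha\psi_t'\big(1-\tfrac32\sigma_i\big)+O(\alpha^2),$$
$$w_{t-1,m-1}=-\tfrac12\psi_t+\tfrac\alpha{48}\psi_t'+O(1/m).$$
In the terms containing $\psi_t'$, substitute $\|a_{t,i}\|^2=\sigma_i^2\|b_t\|^2+O(H_t\|y_{t,i}\|)$. We have $\operatorname{Av}(1-\frac32\sigma_i)\sigma_i^2=-\frac1{24}+O(1/m)$ and $\frac1{24}+\frac1{48}=\frac1{16}$. Therefore
$$S=\frac12\sum_t\psi_t\big(3\operatorname{Av}\|a_{t,i}\|^2-\|b_t\|^2\big)+\frac\alpha{16}\sum_t\psi_t'\|b_t\|^2+O(\mathcal E).\tag{17}$$

**Step 4: a lower bound on $S$.** Define an auxiliary path by $X_j-X_{j-1}=\chi_j(x_j-x_{j-1})$, with zero increments outside $J$. Summation by parts gives, for $0\le i\le m$,
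$$Z_{t,i}=\chi_{t-i}a_{t,i}+\sum_{l=1}^i(\chi_{t-l+1}-\chi_{t-l})a_{t,l}.$$
Expand $\chi$ at $\eta t$ and use $a_{t,l}=\sigma_lb_t+y_{t,l}$. This yields
$$Z_{t,i}=\chi_ta_{t,i}-\tfrac\alpha2\chi_t'\sigma_i^2b_t+O\big(\alpha\|y_{t,i}\|+\alpha B_t+\alpha^2H_t\big).\tag{18}$$
Squaring,
$$\|Z_{t,i}\|^2=\psi_t\|a_{t,i}\|^2-\tfrac\alpha2\psi_t'\sigma_i^3\|b_t\|^2+O\big(\alpha\chi_tH_t(\|y_{t,i}\|+B_t)+\alpha^2H_t^2\big).$$
Since $3\operatorname{Av}\sigma_i^3-1=-\frac14+O(1/m)$, the form in Lemma 2 equals
$$\mathcal P=\sum_t\psi_t\big(3\operatorname{Av}\|a_{t,i}\|^2-\|b_t\|^2\big)+\frac\alpha8\sum_t\psi_t'\|b_t\|^2+O(\mathcal E).$$
Comparison with (17) gives $S=\mathcal P/2+O(\mathcal E)$. The coefficient $1/48$ in $w_{t,i}$ was chosen to make this match exact.

By (18), $Z_{t,i}-\sigma_iZ_{t,m}=\chi_ty_{t,i}+O(\alpha H_t)$. Lemma 2 therefore gives, for an absolute $c_1>0$,
$$S\ge c_1\sum_t\psi_tB_t^2-O(\mathcal E).\tag{19}$$

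**Step 5: conclusion.** Combine (16) and (19). Young's inequality absorbs the terms $\alpha\chi_tH_tB_t$ into $c_1\psi_tB_t^2$, at a cost of $O(\alpha^2H_t^2)$. Using (12),
$$m\alpha^2\lesssim\alpha+m\alpha^3+mQ+\big(\alpha^{3/2}+1/m\big)\sum_{t\in J}Y_t\lesssim\alpha+m\alpha^{5/2}+mQ.$$
Since $m\alpha$ is large and $\alpha$ is small, the first two terms on the right can be absorbed on the left. Thus $Q\gtrsim\alpha^2$. ∎

### A.3 Proofs of Theorem 1, Theorem 2 and Corollary 1

*Proof of Theorem 1.* We keep the normalization above. Lemma 1 gives $\sum_I\|g_t\|^2\ge Q/\eta^2\gtrsim m^2$. On the other hand, $\sum_I\|\nabla f(x_t)\|^2\lesssim1/\eta\le m^2/K$. For large $K$,
$$\sum_I\|\xi_t\|^2\ge\tfrac12\sum_I\|g_t\|^2-\sum_I\|\nabla f(x_t)\|^2\gtrsim m^2\gtrsim m^2\eta\sum_I\|\nabla f(x_t)\|^2.$$

For the second claim, let $\Gamma=\max_I\Gamma_t$. We may assume $\Gamma^2\le1/\eta$. For $4m\le t<T$, each step length in $\nu_t$ equals $\eta\|g_\tau\|$ for a regression whose indices lie in $[t-3m,t]$. Hence
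$$\nu_t\lesssim m\eta^2(1+\Gamma^2\tilde H_t^2)\lesssim\alpha^2+\alpha\tilde H_t^2.$$
So (11) holds with $\alpha^2$ in place of $\nu_t$. The derivation of (13) then gives $H_t\lesssim\alpha$ for $N-1\le t<T$. Consequently,
$$\alpha^2\lesssim Q\lesssim N\eta^2(1+\Gamma^2\alpha^2)=\eta+\eta\Gamma^2\alpha^2.$$
Since $\eta\le\alpha^2/K$, this forces $\eta\Gamma^2\gtrsim1$. ∎

We now return to the original scale.

*Proof of Theorem 2.* Suppose that $\Delta_{t_0}>0$ and that (4) holds on $I$. Convexity, (5) and $2\mu\Delta_t\le\|\nabla f(x_t)\|^2\le2L\Delta_t$ give
$$e^{-4\eta L}\Delta_t\le(1-3\eta L)\Delta_t\le\Delta_{t+1}\le(1-\eta\mu/2)\Delta_t.$$
Thus Condition 1 holds with $4A$ in place of $A$. Apply Theorem 1 with that parameter. Outside its exceptional event, (4) gives $m^2\eta L\lesssim1$. This contradicts (8) for large $K$. ∎

The remaining proofs use a quantitative form of [1, Lemma 1]. We include its short proof, which follows the induction in [1].

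**Lemma 6.** There are absolute constants $c_*,C_*>0$ with the following property. Let $f$ be $L$-smooth, $\Gamma\ge1$ and $\Gamma\alpha\le c_*$. Suppose that Condition 2 holds and $\Gamma_j\le\Gamma$ for $m\le j<t$. Then, for these $j$,
$$\|\xi_j\|\le C_*\Gamma\alpha\|\nabla f(x_j)\|\le\tfrac12\|\nabla f(x_j)\|.$$
Moreover, $\|x_{j+1}-x_j\|\le2\eta\|\nabla f(x_j)\|$ for all $j<t$. Gradient norms at indices in $[0,t]$ that are at most $2m$ apart differ by a factor of at most $2$.

*Proof.* Let $j\ge m$, and suppose the step bound holds at all earlier indices. Up to index $j$, consecutive gradient norms then have ratio in $[1-2\eta L,1+2\eta L]$. For small $\alpha$, this gives the factor $2$.

All steps and radii in the window at time $j$ are therefore $O(\eta\|\nabla f(x_j)\|)$. Hence
$$\|\xi_j\|\le\tfrac12\Gamma L\max_i\|s_{j,i}\|+L\delta_j\le C_*\Gamma\alpha\|\nabla f(x_j)\|.$$
If $c_*\le1/(2C_*)$, the step bound follows at index $j$, which completes the induction. ∎

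*Proof of Corollary 1.* By (3), $C_d\alpha=C\le c$. On the stated event, Lemma 6 shows that $\nabla f(x_m)\ne0$ and that (4) holds for $m\le t\le m+T$. If $\eta L\ge K/m^2$, Theorem 2 bounds the probability of this by $e^{-cd}$. ∎

## Appendix B. Proofs for the Step-Size-Independent Constant

### B.1 Proof of Theorem 3

We may assume that $d$ is large. Condition on the warm-up, and suppose that it satisfies Condition 2. Put
$$h=\eta\|\nabla f(x_m)\|,\qquad e=\frac{\nabla f(x_m)}{\|\nabla f(x_m)\|},\qquad z_j=x_m-(j-m)he.$$
Let $\varphi(x)=f(x)-\langle\nabla f(x_m),x\rangle$. For $m<j<2m$, let $q_j=\varphi(z_j)$, and let $U$ be the matrix with rows $u_j^\top$. Let $\mathcal V$ be the three-dimensional span of the sequences $1$, $j$ and $q_j$.

**A good event.** Take an orthonormal basis $p^1,p^2,p^3$ of $\mathcal V$. The Gram matrix of
$$U^\top p^1,\quad U^\top p^2,\quad U^\top p^3,\quad u_{2m},\quad e$$
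has the identity as its mean, and each entry has variance at most $2/d$. By Markov's inequality, its least eigenvalue is at least $1/2$ with probability at least $1-200/d$.

Also, $\|U\|\le\sqrt{m/d}+O(1)\lesssim1$ with probability at least $1-2e^{-d}$, by the norm bound for independent isotropic subgaussian rows [13, Theorem 4.6.1]. We work on both events.

**The trajectory is nearly straight.** Suppose that $\Gamma_t\le\gamma m^{3/2}$ for $m\le t\le2m$, where $\gamma>0$ is a small constant. Since $\alpha\le m^{-3}$, Lemma 6 gives $\|\eta g_t-he\|\lesssim\gamma m^{-3/2}h$ on this range. Thus, for $m<j\le2m$,
$$\hat x_j=z_j+h\tilde u_j,\qquad\|\tilde u_j-u_j\|\lesssim\gamma m^{-1/2}.$$
The corresponding matrix $\tilde U$ satisfies $\|\tilde U-U\|\lesssim\gamma$. On the convex hull of these points and the $z_j$, we have $\|\nabla\varphi\|\lesssim Lmh$. Therefore $\varphi(\hat x_j)=q_j+O(Lmh^2)$.

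**The regression at time $2m$.** Put $v=g_{2m}-\nabla f(x_m)$. Indexed by $j$, the residuals have the form
$$\rho_j=p_j+h\langle v,\tilde u_j\rangle+O(Lmh^2),$$
where $p_j+q_j$ is affine in $j$. In particular, $p\in\mathcal V$.

For $k=\lfloor m/4\rfloor$, strong convexity gives $|p_{j-k}-2p_j+p_{j+k}|\ge\mu h^2k^2$ at $\Omega(m)$ indices. Hence $\|p\|\gtrsim Lh^2m^{5/2}$.

The normal equations state that $\tilde U^\top\rho+a\tilde u_{2m}+be=0$ for some scalars $a,b$. The Gram bound now gives
$$\|p\|+|a|\lesssim\|U^\top p+au_{2m}+be\|\lesssim\gamma(\|p\|+|a|)+\|\rho-p\|.$$
For small $\gamma$, it follows that
$$Lh^2m^{5/2}\lesssim\|\rho-p\|\lesssim h\|v\|+Lh^2m^{3/2}.$$
Thus $\|v\|\gtrsim Lhm^{5/2}$.

Finally, $\|\nabla f(\hat x_{2m})-\nabla f(x_m)\|\lesssim Lmh$ and $\max_i\|s_{2m,i}\|\lesssim mh$. Hence $\Gamma_{2m}\ge c_2m^{3/2}$, where $c_2>0$ does not depend on $\gamma$. Choosing $\gamma<c_2$ gives a contradiction. ∎

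### B.2 Proof of Theorem 4

All constants in this proof are absolute. Fix $t\ge m$, and put $h=\eta\|\nabla f(x_{t-m+1})\|$. For $t-m+2\le j\le t$, define
$$y_j=(\hat x_j-\hat x_{j-1})/h,\qquad I_j=\mathbf 1\{\delta_j\ge h/4\}.$$
If $h=0$, set both to zero.

**A lower-tail estimate.** Fix $w\in\mathbb R^d$. The variable $\langle w,u_j\rangle$ is symmetric, with second moment $\|w\|^2/d$ and fourth moment at most $3\|w\|^4/d^2$. Condition on the history before $u_j$ is drawn. If $I_j=1$, symmetry and the Paley–Zygmund inequality give $\langle w,y_j\rangle^2\ge\|w\|^2/(64d)$ with probability at least $3/32$.

For a small $c_3>0$, successive conditioning therefore gives $\mathbb Ee^{Z(w)}\le1$, where
$$Z(w)=\sum_j\big(c_3I_j\min(1,\|w\|^2/d)-\langle w,y_j\rangle^2\big).$$
Fix $a>0$. By [12, Proposition 3.1], this moment bound implies that, with probability at least $1-e^{-d}$,
$$\mathbb E_{w\sim\mathcal N(v,a^2\mathrm{Id})}Z(w)\le d+\frac{\|v\|^2}{2a^2}\qquad\text{for all }v\in\mathbb R^d.\tag{20}$$
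We work on the event that (20) holds for all $m\le t<m+n$.

**Induction on $t$.** Suppose that $\Gamma_j\le Km\sqrt d$ for $m\le j<t$. If $c\le c_*/K$, Lemma 6 applies. It gives $h>0$ and $\|y_j\|\lesssim1$. Together with the lower bound on the warm-up radii, it also gives $I_j=1$, except possibly at $j=m$.

Take $\|v\|^2=d$ in (20). Then $\|w\|^2\ge d$ with probability at least $1/2$, so
$$\sum_j\langle v,y_j\rangle^2\ge\frac{c_3(m-2)}2-O(a^2m)-d-\frac d{2a^2}\gtrsim m,$$
on choosing $a$ small and then $K$ large.

Since $h^2\sum_j\langle v,y_j\rangle^2\le4\sum_i\langle v,s_{t,i}\rangle^2$, the regression matrix has least singular value $\sigma_{\min}\gtrsim h\sqrt{m/d}$. The vector of Taylor remainders at $\hat x_t$ has norm at most $\frac L2\sqrt m\max_i\|s_{t,i}\|^2$. As $\max_i\|s_{t,i}\|\lesssim mh$, we obtain
$$\Gamma_t\le\frac{\sqrt m\,\max_i\|s_{t,i}\|}{\sigma_{\min}}\lesssim m\sqrt d.$$
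The implied constant does not depend on $K$, so the induction closes for large $K$. Lemma 6 then gives (4), and (5) follows. ∎
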